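\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\p}{P}

\begin{document}

\title{Wilcoxon Discrimination between Long-Range Dependence and a Change in Mean: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
We give a short proof of Gerstenberger's limit theorem for the Wilcoxon-type test that separates short-range dependent data with a change in mean from long-range dependent data. Replacing a half-plane by a staircase linearizes the Wilcoxon statistic on all subsamples at once, and requires only an $L_2$ maximal inequality for the number of observations in an interval. Neither moment bounds for degenerate U-statistics nor the known convergence rate of the change-point estimator are used. The same linearization gives consistency of the test without a non-central limit theorem. Both results are obtained in full, and one of the original assumptions turns out to be unnecessary.
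\end{abstract}

\section{Introduction}

The effect discovered by \citet{Hurst} is usually attributed to long-range dependence, but a short-range dependent series with a varying mean can produce it too; see \citet{BGW}. \citet{BHKS} proposed to decide between the two explanations by cutting the sample at an estimated change-point and computing a CUSUM statistic on each piece. \citet{Ger} made this procedure robust to outliers by using the Wilcoxon statistic
\[
W_{m,n}(k)=\sum_{i=m}^{k}\sum_{j=k+1}^{n}\big(1_{\{X_i\le X_j\}}-1/2\big),
\]
found the limit distribution of the resulting test and proved its consistency.

Her derivation of the limit distribution, the only one we know, depends on two substantial earlier results. One is the convergence rate of the Wilcoxon change-point estimator, which is the main theorem of \citet{GerEst}. The other is the moment bound of \citet{DFGW} for degenerate two-sample U-statistics. This bound involves the joint law of four observations and the $1$-continuity of \citet{BBD}, and it is made uniform by two nested maximal inequalities. The proof is then completed by the invariance principle of \citet{WW} and an almost sure representation. Consistency is deduced, along the lines of \citet{DRT}, from the empirical non-central limit theorem of \citet{DT}. Related work uses the same kinds of tools: moment bounds for the degenerate part in \citet{DS} and \citet{DVW}, and a reduction principle for the empirical process in \citet{BW}.

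The only limit theorem for dependent data that we quote is an invariance principle for ordinary partial sums. Two observations make this possible. First, the degenerate part of the Wilcoxon statistic is the mass that a product of two centred empirical measures gives to a half-plane. A staircase approximation bounds this mass pathwise by counts of observations in intervals. The bound is crude, but it suffices under both short and long memory. Second, the sharp rate of the change-point estimator is more than the test needs. A sufficient rate follows by using the inequality that defines the estimator twice.

The individual devices are classical. We use the decomposition of \citet{Hoe}, written with empirical measures as in \citet{CS} and \citet{DRT}. Approximation by step functions is familiar from the differentiability theory of the Wilcoxon functional, see \citet{Gill}. Comparing a tent-shaped drift with the noise is standard in change-point estimation, see \citet{Bai} and \citet{GerEst}, and the final passage to two Brownian bridges is that of \citet{BHKS}. Further sources are named where they are used.

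\subsection*{Wilcoxon-type testing procedure}

Given $X_1,\ldots,X_n$, let $\hat k$ be the smallest maximizer of $|W_{1,n}(k)|$ over $1\le k<n$. The statistics of the two subsamples are
\[
T_{n,1}=\hat k^{-3/2}\max_{1\le k\le\hat k}|W_{1,\hat k}(k)|,\qquad
T_{n,2}=(n-\hat k)^{-3/2}\max_{\hat k<k\le n}|W_{\hat k+1,n}(k)|.
\]
The test of \citet{Ger} decides for long-range dependence when
\[
M_n=\max\{T_{n,1},T_{n,2}\}
\]
is large. Its finite sample behaviour is studied in that paper.

Section \ref{sec:main} describes the two models and states the theorems, and Section \ref{sec:proofs} proves them.

\section{Definitions, assumptions and main results}\label{sec:main}

Stationarity is meant in the strict sense. We write $\|\cdot\|_2$ for the $L_2$ norm, $\|\cdot\|_\infty$ for the supremum norm and $[x]$ for the integer part of $x$. The letter $C$ stands for constants that depend only on the model. Empty sums are zero.

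\subsection*{Null hypothesis: short-range dependence with a change in mean}

The observations are
\begin{equation}\label{model}
X_i=Y_i+\mu+\Delta_n1_{\{i>k^*\}},\qquad 1\le i\le n.
\end{equation}
Here $Y_j=f((Z_{j+r})_{r\in\mathbb Z})$ is a mean zero measurable functional of a stationary process $(Z_j)$. Let $\mathcal G_k^m=\sigma(Z_j:k\le j\le m)$. Dependence is measured by the coefficients of absolute regularity and of $L_1$ near epoch dependence,
\[
\beta_k=\E\sup_{A\in\mathcal G_{-\infty}^0}\big|\p(A|\mathcal G_k^\infty)-\p(A)\big|,\qquad
a_k=\E\big|Y_1-\E(Y_1|\mathcal G_{-k}^k)\big|.
\]

\begin{assumption}\label{A1}
The distribution function $F$ of $Y_1$ has a bounded second derivative, and $\sum_{k\ge1}k^2(\beta_k+\sqrt{a_k})<\infty$.
\end{assumption}

The density is then bounded, because $1\ge F(x+1)-F(x)\ge F'(x)-\|F''\|_\infty/2$.

\begin{assumption}\label{A2}
We have $k^*=[n\theta]$ for a fixed $\theta\in(0,1)$, $\Delta_n\to0$ and $n\Delta_n^2\to\infty$.
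\end{assumption}

\subsection*{Alternative: long-range dependence}

The observations are
\begin{equation}\label{lrd}
X_i=G(\xi_i)+\mu,\qquad 1\le i\le n,
\end{equation}
where $G$ is strictly monotone and $(\xi_j)$ is a stationary Gaussian process with standard normal marginals. The covariances $\gamma_k=\E\xi_0\xi_k$ satisfy $k^{1-2d}\gamma_k\to c_0$ for some $c_0>0$ and $d\in(0,1/2)$.

\subsection*{Main results}

The following are Theorems 2.1 and 2.2 of \citet{Ger}.

\begin{theorem}\label{thm:null}
In the model (\ref{model}), Assumptions \ref{A1} and \ref{A2} imply
\[
M_n\xrightarrow{d}\sigma\max\Big\{\sup_{0\le t\le1}|B^{(1)}(t)|,\ \sup_{0\le t\le1}|B^{(2)}(t)|\Big\},
\]
with independent Brownian bridges $B^{(1)},B^{(2)}$ and $\sigma^2=\sum_{k\in\mathbb Z}\Cov(F(Y_0),F(Y_k))$.
\end{theorem}

\begin{theorem}\label{thm:alt}
In the model (\ref{lrd}), $M_n\to\infty$ in probability.
\end{theorem}

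\begin{remark}
The original statement of Theorem \ref{thm:null} also assumes that $f$ is one-sided and that $\p(x\le Y_1-Y_k\le y)\le C|y-x|$ uniformly in $k$. We need neither condition. The proof allows ties among the observations, either sign of $\Delta_n$, and $\sigma=0$.
\end{remark}

\section{Proofs}\label{sec:proofs}

We first deduce Theorem \ref{thm:null} from two lemmas, then prove the lemmas, and finally treat Theorem \ref{thm:alt}.

\subsection{Proof of Theorem \ref{thm:null}}

Let $Y_1,Y_2,\ldots$ be random variables with a common law $\nu$ and continuous distribution function $F$. A \emph{block} is a possibly empty set of consecutive integers in $\{1,\ldots,n\}$. The centred empirical measure of a block $I$, and its largest absolute value over all blocks, are
\[
D_I(A)=\sum_{i\in I}\big(1_{\{Y_i\in A\}}-\nu(A)\big),\qquad D^*(A)=\max_I|D_I(A)|.
\]
The linearization uses only the following property: for all $n$ and all intervals $A\subset\mathbb R$, bounded or not,
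\begin{equation}\label{M}
\|D^*(A)\|_2\le s_n\,\omega(\nu(A)),\tag{M}
\end{equation}
where $0<s_n=o(n)$ and $\omega:[0,1]\to[0,\infty)$ is nondecreasing with $\omega(0+)=0$.

Put $S_k=\sum_{i=1}^k(F(Y_i)-1/2)$ and $\Theta(\delta)=\int(F(y+\delta)-F(y))\,d\nu(y)$. For integers $0\le a\le k\le b\le n$ define
\begin{align*}
L_{a,b}(k)&=\sum_{i=a+1}^k\sum_{j=k+1}^b\big(F(Y_j)-F(Y_i)\big)=(b-k)S_a+(k-a)S_b-(b-a)S_k,\\
\tau_{a,b}(k)&=\#\{(i,j):a<i\le k<j\le b,\ i\le k^*<j\}.
\end{align*}

\begin{lemma}\label{lem:lin}
Suppose that (\ref{M}) holds and that the $X_i$ are given by (\ref{model}) with $\Delta_n\to0$. Then, uniformly in $0\le a\le k\le b\le n$,
\[
W_{a+1,b}(k)=L_{a,b}(k)+\Theta(\Delta_n)\,\tau_{a,b}(k)+o_P(ns_n).
\]
\end{lemma}

Let $\mathbb S_n\in C[0,1]$ be the polygon through the points $(k/n,S_k/\sqrt n)$, $0\le k\le n$.

\begin{lemma}\label{lem:ned}
Under Assumption \ref{A1}, (\ref{M}) holds with $s_n=\sqrt n$, and $\mathbb S_n\xrightarrow{d}\sigma\mathbb W$ in $C[0,1]$ for a standard Brownian motion $\mathbb W$.
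\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:null}]
For $z\in C[0,1]$ and $0\le s<t\le1$, define the bridge of $z$ over $[s,t]$ by
\[
\Gamma_{s,t}z(u)=(t-s)^{-1/2}\big(z(s+u(t-s))-(1-u)z(s)-uz(t)\big),\qquad0\le u\le1.
\]
For $a<b$, the function $\Gamma_{a/n,b/n}\mathbb S_n$ is the polygon with vertex values
\begin{equation}\label{bridge}
\Gamma_{a/n,b/n}\mathbb S_n\Big(\frac{k-a}{b-a}\Big)=-(b-a)^{-3/2}L_{a,b}(k),\qquad a\le k\le b.
\end{equation}
Write $\Theta_n=\Theta(\Delta_n)$ and $\lambda_n=\sqrt n\,|\Theta_n|$. By dominated convergence, $\Theta(\delta)/\delta\to\int F'(y)^2dy>0$ as $\delta\to0$. Hence $\lambda_n\to\infty$.

\medskip
\emph{Step 1: the estimator.} We show that
\begin{equation}\label{loc}
\lambda_n|\hat k-k^*|/n=o_P(1).
\end{equation}
The function $\tau(k)=\tau_{0,n}(k)=\min\{k,k^*\}(n-\max\{k,k^*\})$ is a nonnegative tent with peak at $k^*$. With $c=\min\{\theta,1-\theta\}/2$ and $n$ large, it satisfies $\tau(k^*)-\tau(k)\ge cn|k-k^*|$. Put $V(k)=W_{1,n}(k)-\Theta_n\tau(k)$ and $B_n=\Gamma_{0,1}\mathbb S_n$. By the two lemmas, uniformly in $k$,
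\[
n^{-3/2}V(k)=-B_n(k/n)+o_P(1)=O_P(1).
\]
Since $n^{-3/2}|\Theta_n|\tau(k^*)\to\infty$, with probability tending to one
\[
|W_{1,n}(\hat k)|\ge|W_{1,n}(k^*)|>\max_k|V(k)|.
\]
Let $e$ be the sign of $\Theta_n$. We always have $eW_{1,n}(\hat k)\ge-\max_k|V(k)|$, so on this event $eW_{1,n}(\hat k)=|W_{1,n}(\hat k)|\ge eW_{1,n}(k^*)$. Rearranging gives $|\Theta_n|(\tau(k^*)-\tau(\hat k))\le|V(\hat k)-V(k^*)|$, and therefore
\begin{equation}\label{basic}
c\,\lambda_n|\hat k-k^*|/n\le|B_n(\hat k/n)-B_n(k^*/n)|+o_P(1).
\end{equation}
The right side is $O_P(1)$ and $\lambda_n\to\infty$, so $\hat k/n\to\theta$ in probability. Thus
\begin{equation}\label{joint}
(\mathbb S_n,\hat k/n,k^*/n)\xrightarrow{d}(\sigma\mathbb W,\theta,\theta).
\end{equation}
By the continuous mapping theorem, the right side of (\ref{basic}) is then $o_P(1)$. This is (\ref{loc}).

\medskip
\emph{Step 2: the subsamples.} Lemma \ref{lem:lin} is uniform, so we may take $(a,b)=(0,\hat k)$ or $(\hat k,n)$. In both cases, every pair counted by $\tau_{a,b}(k)$ has one index between $\hat k$ and $k^*$. By (\ref{loc}),
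\[
|\Theta_n|\tau_{a,b}(k)\le|\Theta_n|\,n|\hat k-k^*|=o_P(n^{3/2}).
\]
Since $0<\theta<1$, Lemma \ref{lem:lin} and (\ref{bridge}) now give
\[
M_n=\max\big\{\|\Gamma_{0,\hat k/n}\mathbb S_n\|_\infty,\ \|\Gamma_{\hat k/n,1}\mathbb S_n\|_\infty\big\}+o_P(1).
\]
The maximum is a continuous function of $(\mathbb S_n,\hat k/n)\in C[0,1]\times(0,1)$. By (\ref{joint}) it converges in distribution to $\sigma\max\{\|\Gamma_{0,\theta}\mathbb W\|_\infty,\|\Gamma_{\theta,1}\mathbb W\|_\infty\}$. The processes $\Gamma_{0,\theta}\mathbb W$ and $\Gamma_{\theta,1}\mathbb W$ are Brownian bridges by scaling, and they are independent because $\mathbb W$ has independent increments.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:lin}}

\begin{proof}
Cutting at $k^*$ divides the index set of $W_{a+1,b}(k)$ into at most two products $I\times J$ of blocks. On each of them $X_i\le X_j$ means $Y_i\le Y_j+\delta$, with $\delta=\Delta_n$ for the pairs counted by $\tau_{a,b}(k)$ and $\delta=0$ for the others. As $\Theta(0)=0$, it suffices to prove that for any deterministic sequence $\delta=\delta_n\to0$, uniformly over blocks $I,J$,
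\begin{equation}\label{rect}
\sum_{I\times J}1_{\{Y_i\le Y_j+\delta\}}=\sum_{I\times J}\big(\tfrac12+\Theta(\delta)+F(Y_j)-F(Y_i)\big)+o_P(ns_n).
\end{equation}
The left side is the mass of the half-plane $H=\{(x,y):x\le y+\delta\}$ under the measure $(|I|\nu+D_I)\otimes(|J|\nu+D_J)$. It therefore equals
\begin{multline*}
|I||J|\big(\tfrac12+\Theta(\delta)\big)+|J|\int D_I\big((-\infty,y+\delta]\big)\,d\nu(y)\\
+|I|\int D_J\big([x-\delta,\infty)\big)\,d\nu(x)+(D_I\otimes D_J)(H).
\end{multline*}

\emph{The linear terms.} For $\delta=0$ the two integrals are $\sum_I(1/2-F(Y_i))$ and $\sum_J(F(Y_j)-1/2)$, as required in (\ref{rect}). Passing from $0$ to $\delta$ changes each of them by at most $\int D^*(E_y)\,d\nu(y)$, where the $E_y$ are deterministic intervals of length $|\delta|$. Since $F$ is uniformly continuous, $\sup_y\nu(E_y)\to0$. By (\ref{M}), this bound has expectation $o(s_n)$.

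\medskip
\emph{The product term.} For an integer $m\ge2$, choose $q_l$ with $F(q_l)=l/m$, $0<l<m$, and cut the real line at all points $q_l$ and $q_l-\delta$. This gives a partition into at most $2m$ intervals $A_r$ with
\[
\nu(A_r)\le1/m,\qquad\nu(A_r+\delta)\le1/m.
\]
Let $R_r$ be the possibly empty half-line to the left of $A_r+\delta$. The part of $H$ with $y\in A_r$ is the disjoint union of the rectangle $R_r\times A_r$ and a subset of $(A_r+\delta)\times A_r$. The rectangles form the staircase. On the remaining pieces we use the total variation of $D_I$, which satisfies
\[
|D_I|(A)\le\#\{i\in I:Y_i\in A\}+|I|\nu(A)\le D^*(A)+2n\nu(A).
\]
Hence, for every realization,
\[
\max_{I,J}|(D_I\otimes D_J)(H)|\le\sum_r\Big\{D^*(R_r)D^*(A_r)+\Big(D^*(A_r+\delta)+\frac{2n}m\Big)\Big(D^*(A_r)+\frac{2n}m\Big)\Big\}.
\]
By the Cauchy--Schwarz inequality and (\ref{M}), the right side has expectation at most
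\[
6\,\omega(1)\,\omega(1/m)\,ms_n^2+16\,n^2/m.
\]
Fix $K>0$ and take $m=\lceil Kn/s_n\rceil$, which tends to infinity. The first term is then $o(ns_n)$ and the second is at most $16ns_n/K$. Since $K$ is arbitrary, $\E\max_{I,J}|(D_I\otimes D_J)(H)|=o(ns_n)$, and (\ref{rect}) follows.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:ned}}

Write $\E_r=\E(\,\cdot\,|\mathcal G_{-\infty}^r)$ and $P_r=\E_r-\E_{r-1}$. We use the invariance principle of \citet{Han} in the two-sided form of \citet[Corollaries 2 and 3]{DMV}; see also \citet[Comment 3.1]{DMP}.

\begin{quote}\itshape
Let $(Z_j)$ be stationary and ergodic, and let $\eta_i=g((Z_{i+r})_{r\in\mathbb Z})\in L_2$. Suppose that $\eta_1=\sum_{r\in\mathbb Z}P_r\eta_1$ and $\sum_{r\in\mathbb Z}\|P_r\eta_1\|_2<\infty$. Then $v^2=\sum_{k\in\mathbb Z}\E\eta_0\eta_k$ converges absolutely, and $(n^{-1/2}\sum_{i=1}^{[nt]}\eta_i)_{0\le t\le1}\xrightarrow{d}v\mathbb W$ in $D[0,1]$.
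\end{quote}

The approximation of indicators below is standard, cf.\ \citet[Proposition 2.11]{BBD}. Applying Doob's inequality to each projection separately is an idea of \citet{McL}.

\begin{proof}
Fix an interval $A$ and put $\eta_i=1_A(Y_i)-\nu(A)$. Let $l\ge1$ and $Y'=\E(Y_1|\mathcal G_{-l}^l)$. If $1_A(Y_1)\ne1_A(Y')$, then either $|Y_1-Y'|>\epsilon$ or $Y_1$ lies within $\epsilon$ of an endpoint of $A$. Thus
\[
\|1_A(Y_1)-1_A(Y')\|_2^2\le\inf_{\epsilon>0}\big(a_l/\epsilon+4\|F'\|_\infty\epsilon\big)\le C\sqrt{a_l}.
\]
Moreover $\E_l1_A(Y')=1_A(Y')$, while $U=\E_{-2l}1_A(Y')$ satisfies
\[
\Var U=\Cov(U,1_A(Y'))=\int_0^1\Cov\big(1_{\{U>u\}},1_A(Y')\big)\,du\le\beta_l.
\]
Conditional expectation and centring are contractions in $L_2$, so uniformly in $A$,
\begin{equation}\label{mixingale}
\|\E_{-2l}\eta_1\|_2+\|\eta_1-\E_l\eta_1\|_2\le\psi_l:=C(\beta_l+\sqrt{a_l})^{1/2}.
\end{equation}
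By Assumption \ref{A1}, $\sum_{l\ge1}\psi_l\le(\sum l^2\psi_l^2)^{1/2}(\sum l^{-2})^{1/2}<\infty$. Set $\psi_0=1$. From (\ref{mixingale}) and $\|\eta_1\|_2^2\le\nu(A)$ we obtain
\[
\eta_1=\sum_{r\in\mathbb Z}P_r\eta_1,\qquad\|P_r\eta_1\|_2\le\min\big\{\sqrt{\nu(A)},\psi_{[|r|/2]}\big\}.
\]
By stationarity $\eta_i=\sum_rP_{r+i-1}\eta_i$, and for fixed $r$ the terms are martingale differences in $i$, each of norm $\|P_r\eta_1\|_2$. Doob's inequality gives
\[
\|D^*(A)\|_2\le2\Big\|\max_{k\le n}\Big|\sum_{i=1}^k\eta_i\Big|\Big\|_2\le\sqrt n\,\omega(\nu(A)),\qquad
\omega(p)=4\sum_{r\in\mathbb Z}\min\{\sqrt p,\psi_{[|r|/2]}\}.
\]
Dominated convergence shows that $\omega(0+)=0$. This proves (\ref{M}).

The variable $F(Y_1)-1/2=\int\big(1_{[x,\infty)}(Y_1)-\nu([x,\infty))\big)\,d\nu(x)$ is an average of centred indicators of intervals. By Minkowski's inequality it also satisfies (\ref{mixingale}), and hence the conditions of Hannan's theorem. The process $(Z_j)$ is mixing and therefore ergodic, so that theorem applies with $v=\sigma$. Linear interpolation changes the normalized partial sum process by at most $n^{-1/2}$, and so $\mathbb S_n\xrightarrow{d}\sigma\mathbb W$.
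\end{proof}

\subsection{Proof of Theorem \ref{thm:alt}}

After replacing $\xi_i$ by $-\xi_i$ if necessary, we may assume that $G$ is increasing. Then $X_i\le X_j$ exactly when $\xi_i\le\xi_j$. We may therefore take $X_i=Y_i=\xi_i$, with $F$ the standard normal distribution function. Put $s_n=n^{1/2+d}$ and $q=[n/4]$. Wherever the sample is cut, one of the pieces contains the range of one of the second differences
\[
Q_1=S_0-2S_q+S_{2q},\qquad Q_2=S_{2q}-2S_{3q}+S_{4q}.
\]
For this reason we need no information about $\hat k$.

\begin{lemma}\label{lem:lrd}
The sequence $(\xi_j)$ satisfies (\ref{M}) with $s_n=n^{1/2+d}$. Each of $Q_1/s_n$ and $Q_2/s_n$ converges in distribution to a normal law with positive variance.
\end{lemma}

\begin{proof}
The Hermite polynomials satisfy $\E H_p(\xi_0)H_{p'}(\xi_k)=p!\,\gamma_k^p1_{\{p=p'\}}$. Expanding a square integrable $g$ with $\E g(\xi_0)=0$ in these polynomials gives the classical bound
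\begin{equation}\label{hermite}
|\E g(\xi_0)g(\xi_k)|\le|\gamma_k|\E g(\xi_0)^2,
\end{equation}
in which $|\gamma_k|$ may be replaced by $\gamma_k^2$ if also $\E\xi_0g(\xi_0)=0$. Summing the covariances gives
\[
\sum_{i,j\le n}|\gamma_{i-j}|\le Cs_n^2,\qquad\sum_{i,j\le n}\gamma_{i-j}^2=o(s_n^2),\qquad\frac{v_n}{s_n^2}\to\frac{c_0}{d(2d+1)},
\]
where $v_n=\Var(\xi_1+\cdots+\xi_n)$.

By (\ref{hermite}), $\E D_I(A)^2\le C\nu(A)|I|^{1+2d}$. We pass to the maximum by the usual dyadic argument, cf.\ \citet{Mor}. Every set $\{1,\ldots,k\}$ is a disjoint union of dyadic blocks of distinct lengths, and there are at most $n2^{-l}$ dyadic blocks of length $2^l$. Hence
\[
\|D^*(A)\|_2\le C\sum_{l\ge0:\,2^l\le n}\big(n2^{-l}\,\nu(A)\,2^{l(1+2d)}\big)^{1/2}\le Cs_n\sqrt{\nu(A)},
\]
which is (\ref{M}).

Next write $F(x)-1/2=\kappa x+g(x)$ with $\kappa=\E\xi_0F(\xi_0)>0$, so that $\E g(\xi_0)=\E\xi_0g(\xi_0)=0$. The contribution of $g$ to $Q_r$ is centred and has variance $o(s_n^2)$. The contribution of $\kappa x$ is centred Gaussian, with variance $\kappa^2(4v_q-v_{2q})$ by the parallelogram law. Since $v_{2q}/v_q\to2^{1+2d}<4$, this variance divided by $s_n^2$ has a positive limit.
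\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alt}]
If $\hat k\ge2q$, let $(a,b)=(0,\hat k)$ and $r=1$. Otherwise let $(a,b)=(\hat k,n)$ and $r=2$. The three indices in $Q_r$ lie in $[a,b]$, so $b-a\ge2q$. Since $L_{a,b}(k)+(b-a)S_k$ is affine in $k$, the second difference of $L_{a,b}$ at these indices is $-(b-a)Q_r$. Thus $\max_k|L_{a,b}(k)|\ge q|Q_r|/2$. Lemma \ref{lem:lin} with $\Delta_n=0$ now gives
\[
n^{-d}M_n\ge\frac1{ns_n}\max_{a\le k\le b}|W_{a+1,b}(k)|\ge\frac q{2n}\,\frac{\min\{|Q_1|,|Q_2|\}}{s_n}-o_P(1).
\]
As $n^{-d}\to0$ and $q/n\to1/4$, for all $K,\epsilon>0$ we have
\[
\limsup_{n\to\infty}\p(M_n\le K)\le\sum_{r=1}^2\lim_{n\to\infty}\p(|Q_r|\le\epsilon s_n).
\]
By Lemma \ref{lem:lrd}, the right side tends to zero as $\epsilon\to0$.
\end{proof}

\end{document}
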